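# THE DISTRIBUTION-FREE STATISTICS OF RANDOM FEASIBILITY SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a random linear program

$$\text{Max } cx \quad\text{subject to}\quad Ax\le b$$

with $n$ constraints and a fixed number $d\ge2$ of variables. Adler and Berenguer showed that the expected face numbers of its feasibility set are the same for all independent, symmetric, continuously distributed coefficients.

We prove a converse. Let $\varphi$ be a function of the combinatorial type of the feasibility set that grows subexponentially in the number of facets. Suppose that, for infinitely many $n$, its expectation is the same for all i.i.d. coefficients with a symmetric density. Then $\varphi$ is a constant plus a linear combination of face numbers.

Consequently, for all large $n$, the expected diameter and the variance of the number of $k$-faces ($k<d$) depend on the distribution. So does the probability of any fixed combinatorial property of the feasibility set that is not decided by whether the set is empty, bounded or unbounded.

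## INTRODUCTION

An average-case statement about linear programs is most convincing when it does not depend on how the programs are generated. Adler and Berenguer [1] obtained such statements for the probability of feasibility and for the expected number of faces of each dimension, using Buck's count [3] of the faces of an arrangement. They closed by asking about variances and about the expected diameter. Their work suggests a more basic question: *which* characteristics of the feasibility set have a distribution-free expectation?

The results known to us give examples. For random cones these include the formulas of Wendel [14], Cover and Efron [4], and Donoho and Tanner [5]. Hug and Schneider [6] added metric functionals, and computed second moments under rotational symmetry. Kabluchko and Panzo [8] recovered the probabilities of all combinatorial types from expected face numbers when the number of generators exceeds the dimension of the cone by one. Kabluchko [7] obtained further distributional results for uniform generators. Kabluchko and Tarasov [9] prove that absorption probabilities are distribution-free by checking that a count does not change when the data cross a degenerate position. We know of no earlier result showing that a list of such examples is complete.

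Here we show that, among combinatorial characteristics of the feasibility set with subexponential growth, the list in [1] is complete (Theorem 3.4.1). Independent, identically distributed coefficients already suffice to exclude everything else. The same holds for random cones.

We use wall crossing in the direction opposite to [9]. Section 1 introduces the identity that a distribution-free characteristic should satisfy when $d+1$ hyperplanes pass through one point. Section 2 solves this identity. It uses the flips of Pachner [11] and McMullen [10], and the idea, borrowed from Vassiliev [13], of taking differences at several degeneracies at once. Section 3 derives the identity from i.i.d. data and proves the main theorem.

## NOTATION AND DEFINITIONS

Fix $d\ge2$, and let $A$ be $n\times d$ with $n>d$. The data $(A,b)$ are *nondegenerate* if all maximal minors of $A$ and of $(A,b)$ are nonzero. The feasibility set $X=\{x\in E^d\mid Ax\le b\}$ is then empty or a simple, pointed $d$-polyhedron.

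A *statistic* is a real function $\varphi$ of the combinatorial type of such sets, the empty set included. It does not depend on $n$. The number of $k$-faces is denoted by $f_k$, so $f_d$ is the indicator of feasibility. A statistic is *linear* if it is a linear combination of $1,f_0,\dots,f_d$.

Let $\|\varphi\|_n$ be the maximum of $|\varphi|$ over the finitely many types with at most $n$ facets. We call $\varphi$ *subexponential* if $\|\varphi\|_n\le e^{o(n)}$.

We refer to this setting as the *affine case*. In the *conic case* there is no $b$, and a statistic is a function of the type of the cross-section of $\{x\mid Ax\le0\}$, which is empty or a simple polytope. The other definitions are unchanged.

Algebraic independence is always over the rationals. The symbol □ ends a proof, and ∎ ends a quoted result.

## 1. THE RANDOM GENERATION OF FEASIBILITY SETS

### 1.0 Introduction

We describe three classes of distributions, and then the elementary changes that a feasibility set undergoes as its data move.

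### 1.1 Three Classes of Distributions

**Assumption 1:** The data are almost surely nondegenerate, and their law is unchanged when any of the inequalities are reversed.

**Assumption 2:** The coefficients are independent, symmetric about zero, and without atoms.

**Assumption 3:** The coefficients are independent and have a common symmetric density.

Each assumption implies the preceding one. The first is the sign-invariant model (see [2]), and the second is the model of [1]. A statistic is *distribution-free at $n$* under an assumption if its expectation, with $n$ constraints, is the same for all laws satisfying that assumption.

The following is due to Adler and Berenguer [1], whose counting argument needs only Assumption 1. For the conic case see [4], [5].

**Theorem 1.1.1:** Under Assumption 1, in the affine case,

$$\mathbb E f_k(X)=2^{d-k-n}\binom n{d-k}\sum_{i=0}^k\binom{n-d+k}{i}.$$

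In both cases, linear statistics are distribution-free at every $n>d$. ∎

### 1.2 Systems, Circuits and Windows

A *row* is a linear functional on $E^{D+1}$, $D\ge1$. A *system* $S$ is a finite list of rows of rank $D+1$, and $C(S)$ is the cone on which they are all nonnegative. In the affine case one row is *marked*. Thus $X$ corresponds to $D=d$, the rows $b_ix_0-A_{i\cdot}x$, and the marked row $x_0$. In the conic case no row is marked.

A *point* is a nonzero vector, up to positive scaling. A row is *redundant* if it is positive at every point of $C(S)$. A point is *regular* if the rows vanishing there are independent. A system is regular if all points of its cone are.

For a regular system, $C(S)$ is $\{0\}$ or the cone over a simple $D$-polytope. Its type is determined by its *vertex list*, which records the rows vanishing at each vertex. In the affine case, $X$ is this polytope with the marked facet, if any, removed. Hence $\varphi(S)$ is defined.

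A *circuit* is a list $Z=(r_0,\dots,r_D)$ of dependent rows, any $D$ of which are independent. They vanish at a point $v$, unique up to sign, called the *center*. The circuit is *finite* if the marked row, when there is one, is nonzero at $v$.

**Lemma 1.2.1:** Suppose that $C(S)$ has finitely many irregular points, and that the rows vanishing at each of them form a circuit. Then every sufficiently small perturbation that gives these circuits nonzero determinants is regular. Its vertex list depends only on the signs of those determinants.

**Proof:** By compactness, the rows vanishing at a point of the perturbed cone are among those vanishing at a nearby point of $C(S)$. This gives regularity. Regular vertices persist, and every other vertex has the form $Z\setminus r_i$ for one of the circuits. This set is a vertex exactly when $r_i$ is positive at its common zero near the center. By Cramer's rule, the sign of $\det Z$ decides this. □

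We write $Z^+,Z^-$ for the two *resolutions* of $Z$, according to the sign of the determinant. Passing from one to the other is a *flip*.

**Definition:** Let $Z$ be a finite circuit with center $v$. A *window* for $Z$ is a system $Y$, containing the marked row if there is one, such that

(i) every row of $Y$ is positive at $v$;

(ii) every point of $C(Y)$ other than $v$ is regular for $Z\cup Y$.

The window is *bounded* if the marked row is absent or redundant. Put

$$R(Z;Y)=\sum_{s\in\{\pm1\}^{D+1}}\big[\varphi(sZ^+\cup Y)-\varphi(sZ^-\cup Y)\big],$$

where $s$ multiplies the rows by signs.

Thus $R$ is the total change of $\varphi$ over the cells around $v$. It is locally constant as the circuit and the window vary, and redundant rows do not affect it. Rescaling rows of $Z$, or changing variables linearly, multiplies it by the sign of the corresponding determinant.

**Definition:** A statistic is *balanced* if $R(Z;Y)$ depends only on $Z$ and the marked row.

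## 2. BALANCED STATISTICS

### 2.0 Introduction

Balance restricts only a sum over many cells. We will show that it forces the change in each single cell to depend only on the kind of flip. No growth condition is used in this section.

### 2.1 Slabs

Let $D\ge2$. Let $F$ be a system on $U=E^D$ as in Lemma 1.2.1, with circuits $Z_k$, and let $g$ be a row positive on $C(F)$. On $U\times E^1$, with last coordinate $h$, a *slab* over $F$ consists of the *bottom* row $h$, the *top* row $g-h$, and small perturbations of the rows of $F$. The perturbations may involve $h$. The sections $h=\theta g$, $0\le\theta\le1$, are small perturbations of $F$.

**Lemma 2.1.1:** Suppose the determinants of the $Z_k$ have nonzero signs $\sigma_k$ on the bottom and $\tau_k$ on the top. Then the slab is regular, and its type $T(\sigma;\tau)$ depends only on these signs. Moreover $T(\sigma;\tau)\cong T(\tau;\sigma)$, and $T(\sigma;\sigma)$ is the prism over the resolution $F^\sigma$.

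**Proof:** Passing to the section at $\theta$ is a rank one modification of the rows, so each determinant is affine in $\theta$. It vanishes in $(0,1)$ exactly when $\sigma_k\ne\tau_k$. In that case the $D$ rows of $Z_k$ are independent on $U\times E^1$, since otherwise they would have a common zero in every section. At all other points, the vanishing rows of $F$ are already independent within the section.

The vertex list therefore consists of the vertices of $F^\sigma$ on the bottom, those of $F^\tau$ on the top, and the sets $Z_k$ with $\sigma_k\ne\tau_k$. All the claims follow. □

**Lemma 2.1.2:** If $\varphi$ is balanced in dimension $D\ge2$, then $P\mapsto\varphi(P\times[0,1])$ is balanced in dimension $D-1$.

**Proof:** Let $Z=(r_1,\dots,r_D)$ be a finite circuit on $U$ with window $Y$, and let $g$ be positive on $C(Y)$. Take a small $\epsilon$, of such a sign that replacing $r_1$ by $r_1+\epsilon g$ gives $Z^+$. Then

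$$\hat Z=(r_1+\epsilon h,r_2,\dots,r_D,h)$$

is a finite circuit with window $\hat Y=Y\cup\{g+h,g-h\}$. Resolve $\hat Z$ by adding a much smaller multiple of $g$ to its first row.

Fix the signs $s$ of the first $D$ rows, and consider the cells $h\ge0$ and $h\le0$. In the positive resolution they are $T(+;+)$ and $T(-;+)$ over $sZ\cup Y$. In the negative one they are $T(-;+)$ and $T(-;-)$. The mixed terms cancel, so $R(\hat Z;\hat Y)$ equals $R(Z;Y)$ computed for the prism statistic. One value of $\epsilon$ serves for any two given windows. □

### 2.2 Two Simultaneous Flips

Let $C(S)$ have exactly two irregular points $v,w$, whose vanishing rows form circuits $Z,Z'$, with $Z$ finite. Summing over the four resolutions, put

$$\Delta(S)=\sum_{\sigma}\sigma_1\sigma_2\,\varphi(S^\sigma).$$

**Lemma 2.2.1:** If $\varphi$ is balanced, then $\Delta(S)=0$.

**Proof:** We use induction on $D$ and, for fixed $D$, on $j=|Z\cap Z'|$. Note that $j\le D-1$. When $j=0$, part (i) is not needed and part (ii) starts the induction.

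(i) *Let $r\in Z\cap Z'$, and let $g$ be positive on $C(S)$. Then $\Delta(S\cup\{\delta g-r\})=0$ for all small $\delta>0$.*

Restrict the other rows to $U=\ker r$. This gives a system $F$ with circuits $Z\setminus r$ and $Z'\setminus r$. With $h=r/\delta$, and the $h$-axis chosen in $\ker g$, the enlarged system is a slab over $F$. Its top signs $\tau$ are nonzero, because neither $v$ nor $w$ lies on the top. Its four resolutions are the $T(\sigma;\tau)$ with this fixed $\tau$.

We compare it with other slabs over $F$. Choose a row of $Z\setminus Z'$ and an unmarked row of $Z'\setminus Z$. For $k=1,2$, add to the $k$-th chosen row the term $a_k(g-h)+a_k'h$, with small coefficients. Leave the other rows of $F$ unperturbed. This realizes all sixteen types $T(\sigma;\tau)$.

Now take $a_1=a_2'=0$ and $a_1',a_2\ne0$. The resulting slab has exactly two irregular points, with circuits

$$(Z\setminus r)\cup\{h\}\quad\text{and}\quad(Z'\setminus r)\cup\{g-h\}.$$

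The first is finite, and the two share $j-1$ rows. By induction, the mixed difference of $\varphi(T(\sigma;\tau))$ in $\sigma_1,\tau_2$ is zero for all values of $\sigma_2,\tau_1$. By symmetry, so is the mixed difference in $\sigma_2,\tau_1$.

Write $\varphi(T(\sigma;\tau))$ as a multilinear polynomial in the four signs. No monomial divisible by $\sigma_1\tau_2$ or $\sigma_2\tau_1$ occurs. Hence the only possible monomial divisible by $\sigma_1\sigma_2$ is $\sigma_1\sigma_2$ itself. Let $\kappa$ be its coefficient, which by symmetry is also that of $\tau_1\tau_2$. On setting $\tau=\sigma$, we find that the coefficient of $\sigma_1\sigma_2$ in $\varphi(F^\sigma\times[0,1])$ is $2\kappa$. By Lemma 2.1.2 and induction on $D$, this is zero. This proves (i).

(ii) Add $D+1$ independent redundant rows to $S$. Then perturb all rows generically, keeping those of $Z$ zero at $v$ and those of $Z'$ zero at $w$. Neither step changes $\Delta(S)$.

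Generic vectors from given subspaces are independent provided every $k$ of the subspaces span dimension at least $k$ (Rado [12]). Hence $Z$ and $Z'$ are now the only dependent sets of $D+1$ rows.

Order the common rows. For each common row $r$ in turn, add the row $r+\delta_rg_r$, where $g_r$ is generic and positive on $C(S\setminus Z)$. Take $\delta_r>0$ so small that (i) applies to every system obtained from the current one by reversing $r$ and some earlier common rows. The added rows are redundant for $S$, and they create no new dependent set of $D+1$ rows.

Resolve $Z'$ in both ways by moving an unmarked row of $Z'\setminus Z$. The rows outside $Z$ then form two windows for $Z$. Balance gives

$$\sum_{B\subseteq Z}\Delta(S_B)=0,$$

where $S_B$ has the rows of $B$ reversed and the resolutions keep their labels.

If $B\not\subseteq Z'$, then $\pm w\notin C(S_B)$, and the term is zero. If $B$ is a nonempty set of common rows, let $r$ be its last member. The rows added after $r+\delta_rg_r$ are redundant for $S_B$, and $r+\delta_rg_r=\delta_rg_r-(-r)$. So this term is zero by (i). Only $\Delta(S)$ remains. □

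### 2.3 The Form of a Balanced Statistic

**Theorem 2.3.1:** Let $\varphi$ be balanced. Then $R=0$ for all windows. Moreover, there is a linear statistic $\ell$ such that $\varphi-\ell$ vanishes on the empty set and on all polytopes without a marked facet, and otherwise depends only on the type of the marked facet.

**Proof:** Let $S$ have one irregular point $v$, whose vanishing rows form a finite circuit $Z$ with dependency $\sum\lambda_ir_i=0$. Let $g$ be positive on $C(S)$, and resolve $Z$ by adding small multiples of $g$ to $r_0$. Let $J$ be the value of $\varphi$ on the resolution with $\sum\lambda_ir_i>0$, minus its value on the other.

Adding a generic row $r$ with $r(v)>0$ does not change $J$. To see this, add $r+tg$ and let $t$ decrease from $\infty$ to $0$. The moving row never vanishes at $v$, and it crosses the other vertices one at a time. It therefore never vanishes on an edge, and each crossing produces a second circuit. At a crossing $J$ changes by $\pm\Delta$, which is zero by Lemma 2.2.1.

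After a small perturbation, two systems with the same $Z$ and the same marked row can both be compared with their union. So they have the same $J$. Up to order, positive scaling and a change of variables, $Z$ and the marked row are determined by the size $a$ of $I=\{r_i\mid\lambda_i>0\}$. Thus $J=J_a$. Replacing $\lambda$ by $-\lambda$ shows that $J_{D+1-a}=-J_a$. Therefore

$$R=\pm\sum_a\binom{D+1}aJ_a=0.$$

In the first resolution, the subsets of $Z$ that define faces are those not containing $I$. In the second, they are those not containing $Z\setminus I$. All other faces agree. So the corresponding change in $\sum_kf_kt^{D-k}$ is

$$t^{D+1-a}(1+t)^a-t^a(1+t)^{D+1-a}.$$

For $a<(D+1)/2$ these polynomials have distinct lowest degrees, and so are independent. We can therefore choose $\ell$ so that $\varphi-\ell$ is unchanged by all finite flips and vanishes on the empty set.

If there is no marked facet, add a generic row $r+tg$ and let $t$ run from $\infty$ to $-\infty$. This turns the polytope into the empty set by finite flips.

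If there is a marked facet $K$, add $g-tx_0$ with $g$ generic and positive on the cone, and let $t$ increase from $0$. Only finite flips occur. For large $t$ the polytope is a prism over $K$ with one end marked. □

## 3. IDENTICALLY DISTRIBUTED COEFFICIENTS

### 3.0 Introduction

Under Assumption 3 we cannot prescribe even one hyperplane, because its coefficients also occur in every other position and with every other sign. We will isolate a circuit by polarization. We then build a window around it in a region so small that the unwanted hyperplanes miss it.

In Sections 3.1–3.3, $\varphi$ is subexponential, and $n\ge2D+2$ runs through an infinite set of values at which $\varphi$ is distribution-free under Assumption 3. Put $m=n-D-1$.

### 3.1 Moving a Circuit

Let $\mu$ be a symmetric density, and let $W$ be an $m\times(D+1)$ matrix with independent entries of density $\mu$. Let $Z$ be a circuit, viewed as a square matrix, whose center $v$ has no zero coordinate.

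*Orient* the rows of $W$ at $v$, that is, choose their signs to make them positive there. In the affine case, adjoin $\pm x_j$, also oriented at $v$, as the marked row. Almost surely this gives a window. Call the resulting value $R_j(Z;W)$; in the conic case it does not depend on $j$. Define

$$H_\mu(Z)=\sum_{j=0}^D\mathbb E\,R_j(Z;W).$$

Since $|R_j|\le2^{D+2}\|\varphi\|_n$, events of probability exponentially small in $m$ contribute $o(1)$ to $H_\mu$.

**Lemma 3.1.1:** $H_\mu(Z\Lambda)=H_\mu(Z)$ for every positive diagonal matrix $\Lambda$.

**Proof:** By bounded convergence $H_\mu$ is continuous. So we may assume that $\Lambda$ is rational, and that all entries of $Z$ but the first are algebraically independent. Every polynomial relation among the entries is then a multiple of the irreducible polynomial $\det$. Form $Z^\pm$ by changing the first entry by a small amount $\pm\epsilon$ that makes all entries algebraically independent.

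For each entry $(k,l)$ take a symmetric density $\nu_{kl}$. Apply the hypothesis to the normalization of $\mu+\sum t_{kl}\nu_{kl}$, clear the denominator, and extract the coefficient of $\prod t_{kl}$. This coefficient is a sum of expectations of $\varphi$, over all placements of one entry from each $\nu_{kl}$ in the $n\times(D+1)$ data matrix, with the remaining entries drawn from $\mu$. By hypothesis it does not depend on the $\nu_{kl}$.

Let the $\nu_{kl}$ concentrate at the entries of $Z^+$ with random signs, and then at those of $Z^-$. The limiting data are almost surely nondegenerate, so the two limiting sums are equal. Subtract them and let $\epsilon\to0$.

A signed placement contributes only if, at $\epsilon=0$, some minor vanishes with positive probability. As a polynomial, that minor must be divisible by $\det Z$. By degree it equals $\pm\det Z$.

Two entries share a row or a column exactly when no monomial of the determinant contains both. Also, an array of signs that changes all monomials by the same factor is a product of row signs and column signs. So the placed entries form $Z$ or $Z^T$, up to signed permutations of rows and columns.

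A signed column permutation can be undone by a change of variables. This preserves the law of the other $m$ rows, and turns the marked row into some $\pm x_j$. The flip has an effect only if the center lies in the cone. Given the other rows up to sign, this has probability $2^{-m}$ in the affine case and $2^{1-m}$ in the conic case. Summing over the signs of the placed rows, we obtain

$$H_\mu(Z)+H_\mu(Z^T)=0.$$

Positive scaling of rows does not change $H_\mu$. Hence

$$H_\mu(Z\Lambda)=-H_\mu(\Lambda Z^T)=-H_\mu(Z^T)=H_\mu(Z).\qquad\square$$

### 3.2 Bounded Windows

We write the variables in *short form* $(y,z)$ or, in the affine case, in *long form* $(x_0,y,z)$. Here $y\in E^e$, with $e=D$ or $e=D-1$ respectively.

Choose finitely many *slopes* $\alpha_i\in E^e$ and a vector $p\in E^e$, with all coordinates algebraically independent. Choose a density $\nu_i$ for each slope. Put

$$\Xi=\{\pm1,\ \pm\alpha_{ik},\ \pm\alpha_i\cdot p\},\qquad q=2|\Xi|^{-e-1}.$$

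For $\eta>0$ define a symmetric density $\mu_\eta$ as follows. Pick a uniform element of $\Xi$. If it is $\mp\alpha_i\cdot p$, return $\pm(\eta\gamma-\alpha_i\cdot p)$ with $\gamma\sim\nu_i$. Otherwise add $\eta^2$ times a uniform variable on $[-1,1]$. We use the same random choices for all $\eta$. The elements picked for a row form its *pattern*.

We view the rows through the substitution

$$(y,z)\longmapsto(y+pz/\eta,\ z/\eta).\tag{1}$$

**Lemma 3.2.1:** Fix $m$ and let $\eta\to0$. After (1), each row of $W$ independently behaves as follows. With probability $q$ for each $i$, it converges up to sign to a *row of kind $i$*,

$$\alpha_i\cdot y+\gamma z\quad\text{(short form)},\qquad \alpha_i\cdot y+\gamma z-\xi x_0\quad\text{(long form)}.$$

The *offset* $\gamma$ has density $\nu_i$, and the *level* $\xi$ is independent and uniform on $\Xi$. Otherwise, $\eta$ times the row converges to a nonzero multiple of $z$.

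**Proof:** Let the pattern end in $(u_1,\dots,u_{e+1})$. Then $\eta$ times the row tends to $(u_1p_1+\dots+u_ep_e+u_{e+1})z$. Suppose this coefficient is zero, and regard it as a polynomial in $p$. Its constant term forces $u_{e+1}=\mp\alpha_i\cdot p$ for some $i$. Its linear terms then force $(u_1,\dots,u_e)=\pm\alpha_i$. For these patterns, direct substitution gives the stated limit. □

Call the rows of the various kinds the *limit sample*. Let $Z_\eta$ be circuits which, after (1), converge to a circuit $Z$. Suppose its center $v$ has $z=1$, and in long form also $x_0>0$.

**Corollary:** Almost surely on the event that $z$ is positive on the cone of the limit sample oriented at $v$, the following holds. For small $\eta$, $R_j(Z_\eta;W)$ equals the value of $R$ for $Z$ and the oriented limit sample. The marked row is $x_0$ if $j=0$ in long form. In all other cases the window is bounded.

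**Proof:** In the chart $z=1$ the offsets are independent and have densities, so condition (ii) for a window holds almost surely. After scaling, the remaining rows of $W$ and the last $e+1$ coordinate rows tend to nonzero multiples of $z$. Once oriented, they are redundant. Now use the local constancy of $R$. □

**Theorem 3.2.1:** $R(Z;Y)=0$ for every bounded window.

**Proof:** By Theorem 2.3.1, it suffices to show that $\varphi$, restricted to types without a marked facet, is balanced as a conic statistic. Two windows can be compared with their union after a perturbation. So it suffices to treat windows $Y\subseteq Y'$.

Use the short form, with $z$ positive on $C(Y)$. Both windows are then polytopes in the chart $z=1$. Perturb the two lists separately so that all their slopes are algebraically independent. Translate $Y'$ by a long generic vector $w$, so that no hyperplane of either list meets the polytope of the other. Use the slopes of both lists, with each $\nu_i$ concentrated near the offset of its row.

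Let $Z_\eta$ be the circuit that (1) turns into $Z$, and put

$$\Lambda_\eta=\operatorname{diag}(1-\eta w_1/p_1,\dots,1-\eta w_e/p_e,\,1).$$

If $\zeta\cdot y+\zeta_0z$ is a row of $Z$, the corresponding row of $Z_\eta\Lambda_\eta$ tends, after (1), to $\zeta\cdot(y-wz)+\zeta_0z$. Thus $Z_\eta\Lambda_\eta$ tends to the translate of $Z$ by $w$.

Except with exponentially small probability, every kind occurs. Rows of one kind are parallel in the chart, so only the innermost matters. Apart from redundant rows, the windows at the two centers are then small perturbations of $Y$ and of the translate of $Y'$. Apply Lemma 3.1.1 to $\mu_\eta$, let $\eta\to0$, and then let $n\to\infty$. We obtain

$$(D+1)R(Z;Y)=(D+1)R(Z;Y').\qquad\square$$

### 3.3 Unbounded Windows

Two new difficulties arise here. The levels of the rows cannot be prescribed, and repeated rows of different levels create extra facets near infinity. We avoid repetition by making rows rare, and then remove the unwanted levels by taking differences.

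**Theorem 3.3.1:** In the affine case, $R(Z;Y)=0$ for every window.

**Proof:** Let $Y$ be unbounded. Its recession cone is pointed and $d$-dimensional.

(i) *Coordinates.* Choose affine coordinates $(y,z)$ with $v=(0,1)$ and with $z$ positive on the recession cone. Take the direction $(0,1)$ to be generic in the interior of that cone. After scaling, the rows of $Z$ are $\zeta_k\cdot y+z-1$, and the unmarked rows of $Y$ are

$$\alpha_i\cdot y+z-1+\beta_i,\qquad\beta_i>0,\quad i=1,\dots,N.\tag{2}$$

The $\alpha_i$ positively span $E^{d-1}$. Hence, for some $M$, the inequalities $\alpha_i\cdot y+t\ge0$ imply $|y|\le Mt$.

Add a row (2) with index $0$, called the *cap*. Choose $|\alpha_0|M<1/4$, and fix $\beta_0$ so large that the cap is redundant. Also choose $d$ *guard* slopes that positively span $E^{d-1}$. Perturb so that the coordinates of all slopes, including the $\zeta_k$, and of $p$ are algebraically independent.

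Form $\Xi$ from $\alpha_0,\dots,\alpha_N$ and the guard slopes. A rational rescaling of $y$ makes all levels other than $\pm1$ as small as we wish, without changing the geometry.

Let $\Omega$ be the set of $\beta\in(0,\infty)^N$ for which $Z$ is the only concurrent set of $d+1$ hyperplanes among $Z$, the cap and (2). It is open and dense. Let $\Psi(\beta)$ be the corresponding value of $R$. Since $R$ is locally constant, it suffices to prove that $\Psi=0$ on $\Omega$.

(ii) *Changing the levels.* For $\xi\in\Xi^N$, with $\xi_0=1$, consider the marked row $x_0$ together with

$$\alpha_i\cdot y+z-\xi_ix_0+\epsilon\beta_i\big(\theta z+(1-\theta)x_0\big),\qquad i=0,\dots,N,\tag{3}$$

where $0\le\theta\le1$.

First let $\epsilon=0$. On the cone of this system, $|y|\le M(z+x_0)$. The cap then gives $x_0\le5z/3$ and $\alpha_0\cdot y+z\ge z/3$. In particular $z$ is positive on the cone, and its section $G_\xi$ by $z=1$ is compact.

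Every point of $G_\xi$ other than $v$ is regular for these rows together with $Z$. At $x_0=0$ this follows from the independence of the slopes. Elsewhere, an irregular point would lie on $d+1$ of the hyperplanes. Round their levels to $1$, $0$ or $-1$, giving the rows of $Z$ level $1$. If the rounded levels are not all equal, algebraic independence makes the determinant nonzero. It stays nonzero for the true levels, by the rescaling in (i). If the rounded levels all equal $0$, or all equal $-1$, the common point is near $(0,0)$ or $(0,-1)$ and violates the cap. If they all equal $1$, the point is $v$.

Now fix $\beta\in\Omega$. We claim that for small $\epsilon>0$, system (3) is a window for $Z$ for every $\theta$. We also claim that it remains one when the $\beta_i$ with $\xi_i\ne1$ vary over a given bounded set.

Otherwise, there would be irregular points other than $v$ tending to $v$ as $\epsilon\to0$. Along a subsequence they would lie on a fixed set of $d+1$ hyperplanes of level $1$, different from $Z$. After dilation by $1/\epsilon$ about $v$, these hyperplanes converge to hyperplanes of $Z$ and (2). Their limiting determinant is nonzero because $\beta\in\Omega$. This is a contradiction.

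Hence $R$ is constant along these deformations. At $\theta=0$, dilation identifies its value as

$$\Psi\big(\beta+(\mathbf 1-\xi)/\epsilon\big).\tag{4}$$

The argument lies in $\Omega$ for small $\epsilon$, since each relevant determinant is affine in $1/\epsilon$ with a nonzero constant term. In particular, for small $\epsilon$, (4) is unaffected by a bounded change of $\beta_i$ when $\xi_i\ne1$.

(iii) *For $\beta\in\Omega$ and all small $\epsilon$,*

$$\sum_{\xi\in\Xi^N}\Psi\big(\beta+(\mathbf 1-\xi)/\epsilon\big)=0.\tag{5}$$

Use the long form, and fix $t_1,\dots,t_N\ge0$. Choose the densities of the offsets to be concentrated as follows:

- for the cap, near $1+\epsilon\beta_0$;
- for the guards, near $\Gamma$;
- for kind $i=1,\dots,N$, near $1+\epsilon\beta_i$ with probability $t_i/m$ (a *tight* row), and near $\Gamma'$ otherwise (a *loose* row).

Take $\Gamma$ so large that guards of every level are positive near every $G_\xi$. Let $\mathcal G$ be the event that the cap occurs with level $1$ and that each guard occurs with both levels $\pm1$. Its complement has exponentially small probability. On $\mathcal G$ the guards alone make $z$ positive and confine the section $z=1$ to a fixed compact set. Take $\Gamma'$ so large that loose rows are positive on that set.

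Let $Z_\eta$ be the circuit that (1) turns into $Z$. On $\mathcal G$, the terms $R_j$ with $j\ne0$ vanish for small $\eta$, by Theorem 3.2.1. Write $R_0$ for the remaining term in the limit sample.

Next choose $\Lambda$ so that the center of $Z_\eta\Lambda$ has all coordinates $\pm1$. Except with exponentially small probability, every pattern occurs in $W$. These include the patterns $x_j+a\sum_{k\ne j}\pm x_k$, for a level $a$ with $0<a<1/(2d)$. Oriented at this center, they force $|x_j|\ge a\sum_{k\ne j}|x_k|$. For small $\eta$ every marked row $\pm x_j$ is therefore redundant, and every $R_j$ vanishes. Lemma 3.1.1 now gives

$$\mathbb E[\mathbf 1_{\mathcal G}R_0]\to0\qquad(n\to\infty).\tag{6}$$

On $\mathcal G$, $R_0$ is bounded independently of $m$. Indeed, rows with the same slope and level are parallel in the chart, so the number of facets is bounded.

Condition on the cap and guard rows, whose joint law does not depend on $t$. The numbers $k_1,\dots,k_N$ of tight rows then converge in total variation, in probability, to independent Poisson variables with means $qt_i$. Let $\rho_m(k)$ be the expectation of $\mathbf 1_{\mathcal G}R_0$ when exactly $k_i$ independent tight rows of kind $i$ are adjoined to the cap and guard rows. It is uniformly bounded and does not depend on $t$. Pass to a subsequence on which $\rho_m(k)\to\rho(k)$ for every $k$. By (6),

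$$\sum_k\rho(k)\prod_i\frac{(qt_i)^{k_i}}{k_i!}=0\qquad\text{for all }t\ge0.$$

Hence $\rho(1,\dots,1)=0$.

With one tight row of each kind, the guards are redundant. So are the caps of level less than $1$, because $\alpha_0\cdot y+z\ge z/3$ on $G_\xi$. Among caps of level $1$, only the innermost matters. The window is thus a small perturbation of (3) with $\theta=1$, and $\xi$ is uniform on $\Xi^N$. This proves (5).

(iv) *Conclusion.* For $B\subseteq\{1,\dots,N\}$, consider a box with edges in the coordinate directions $B$ and with vertices in $\Omega$. We show by downward induction on $|B|$ that the alternating sum of $\Psi$ over its vertices is zero.

By the induction hypothesis, this sum is unchanged when the box is translated in directions outside $B$. To see this, translate one coordinate at a time, after a small perturbation that keeps the intermediate vertices in $\Omega$.

Now take the alternating sum of (5) over the box, with one small $\epsilon$. By (ii), terms with $\xi_i\ne1$ for some $i\in B$ cancel. Each of the remaining $|\Xi|^{N-|B|}$ terms is the sum over such a translate, and so equals the original sum. That sum is therefore zero. The case $B=\emptyset$ says that $\Psi=0$. □

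### 3.4 The Distribution-Free Statistics

The main result now follows.

**Theorem 3.4.1:** Fix $d\ge2$. In the affine or the conic case, the following are equivalent for a subexponential statistic $\varphi$:

(i) $\varphi$ is linear;

(ii) $\varphi$ is distribution-free under Assumption 1 at every $n>d$;

(iii) $\varphi$ is distribution-free under Assumption 2 at infinitely many $n$;

(iv) $\varphi$ is distribution-free under Assumption 3 at infinitely many $n$.

Moreover, a statistic of arbitrary growth that is distribution-free under Assumption 1 at infinitely many $n$ is linear.

**Proof:** Theorem 1.1.1 gives (i)⇒(ii), and (ii)⇒(iii)⇒(iv) is immediate. Assume (iv). By Theorems 3.2.1 and 3.3.1, $\varphi$ is balanced. In the conic case, Theorem 2.3.1 completes the proof.

In the affine case it gives $\varphi(X)-\ell(X)=\psi(K)$, where $K$ is the cross-section of $\{x\mid Ax\le0\}$ and $\psi(\emptyset)=0$. The conic statistic $\psi$ is subexponential and satisfies (iv). So it is linear in the face numbers of $K$, which count the unbounded faces of $X$.

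It remains to see that these counts are linear statistics of $X$. The alternating sum of the face numbers of a pointed polyhedron is $1$ if it is bounded and $0$ otherwise. Each $j$-face of $X$ lies in $\binom{d-j}{k-j}$ faces of dimension $k$. Hence the number of bounded $k$-faces is

$$\sum_{j\le k}(-1)^j\binom{d-j}{k-j}f_j(X),\tag{7}$$

and (i) follows.

For the last assertion, attach independent random signs to the rows of fixed nondegenerate data. At an admissible $n$, the sum of $\varphi$ over all choices of signs cannot depend on the data. Given $Z$ and $Y$, add redundant rows to reach such an $n$, and perturb $Y$ generically. The sums for $Z^+$ and $Z^-$ differ by $R(Z;Y)$ in the affine case and by $2R(Z;Y)$ in the conic case. So $R=0$, and the argument above applies without Sections 3.1–3.3. □

The corollaries concern the affine case under Assumption 3.

**Corollary 1:** The mean and variance of a subexponential statistic are both distribution-free at infinitely many $n$ if and only if the statistic depends only on whether $X$ is empty, nonempty and bounded, or unbounded.

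**Proof:** The indicators of these three classes are linear, by (7) with $k=d$. This gives sufficiency.

Conversely, Theorem 3.4.1 makes both $\varphi$ and $\varphi^2$ linear. For nonempty $X$, let $X_t$ be a connected sum of $t$ copies of its polytope at vertices. This is the operation dual to gluing simplicial polytopes along facets [15]. If $X$ is unbounded, use vertices of the marked facets and match those facets.

The face vector of $X_t$ is $\kappa+t(f(X)-\kappa)$, where $\kappa$ depends only on $d$ and on whether $X$ is bounded. Thus $\varphi(X_t)$ and its square are both affine in $t$, so $\varphi(X_t)$ is constant. Hence $\varphi(X)$ is the value at $\kappa$ of the linear expression for $\varphi$. □

**Corollary 2:** For each of the following quantities, and every sufficiently large $n$, there are two symmetric densities that give it different values:

(i) the variance of $f_k(X)$, for $0\le k<d$;

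(ii) the probability of a fixed combinatorial property of $X$ that is not determined by the three classes of Corollary 1;

(iii) the expected diameter of the graph of $X$, taken as $0$ when $X$ is empty.

**Proof:** The mean of $f_k$ is distribution-free, and $f_k$ is not constant on polytopes. So Corollary 1 gives (i). It also gives (ii), since an indicator equals its square.

The diameter is at most $f_0$, so it is subexponential. The product of a $t$-gon and a $(d-2)$-cube has face numbers affine in $t$, but has diameter $\lfloor t/2\rfloor+d-2$. Hence the diameter is not linear, and Theorem 3.4.1 gives (iii). □

Since the probability of feasibility is distribution-free, Corollary 2 also holds conditionally on feasibility, as in [1].

## 4. FINAL REMARKS

(1) A single value of $n$ need not suffice in Theorem 3.4.1. All simple arrangements of four lines are isomorphic, so every statistic is distribution-free for $d=2$, $n=4$. The threshold in Corollary 2 may depend on the statistic and on $d$, and we have not estimated it.

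(2) The growth condition is used only to discard events of exponentially small probability. We do not know whether it can be dropped under Assumptions 2 and 3.

(3) The classification concerns the combinatorial type. Metric functionals supply further distribution-free means [6].

(4) Statistics that involve the objective function are not covered, and they satisfy further identities. Let $c$ be in general position, and condition on everything but the direction of the $i$-th inequality. The set $F=X\cap\{A_{i\cdot}x=b_i\}$ does not depend on that direction. If $cx$ attains a maximum on $F$, that point is optimal over $X$ for exactly one of the two directions. Hence, under Assumption 1, for every function $\psi$ of the type of a facet,

$$\mathbb E\sum_{F\text{ contains the optimum}}\psi(F)=\frac12\,\mathbb E\sum_{cx\text{ bounded above on }F}\psi(F),$$

where both sums run over facets. A classification that includes pivot counts would have to allow for these identities.
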